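# Superlinear Bounds on the De Morgan Formula Size of Symbolic DFAs for Pure-Past LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic DFA keeps its state in Boolean variables and describes their updates and its acceptance condition by Boolean formulas. In their work on reactive synthesis for DECLARE, Geatti, Montali and Rivkin translate pure-past temporal formulas into symbolic DFAs, and state that the size is always linear. We ask how small such a translation can be, over general finite traces, when the Boolean formulas use $\land,\lor,\neg$ and do not share subformulas. We prove three results. First, linear size is impossible: some formulas of size $O(n)$ require size $\Omega(n\log\log n/\log\log\log n)$ under every state encoding. Second, size $n\cdot2^{O(\sqrt{\log\log n})}$ always suffices, whereas the existing translation is quadratic in the worst case. Third, for negation-free formulas and negation-free automata, the optimal worst-case size is $n\cdot2^{\Theta(\sqrt{\log\log n})}$.

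## 1 Introduction

Pure-past linear temporal logic is as expressive as LTL on finite traces, yet its formulas have deterministic automata of singly exponential size [3]. The state of such an automaton needs only one bit for each temporal subformula. This representation is used in runtime verification [4,5], in planning [6], and in reactive synthesis.

Geatti, Montali and Rivkin [1,2] apply it to synthesis for the process language DECLARE. They rewrite a specification as a pure-past formula, translate that formula into a *symbolic DFA*, and solve a reachability game on the result. They measure a symbolic DFA by the number of symbols in its Boolean formulas, and in [1, Section 5.1] they state that the translation is linear for all pure-past formulas.

For DECLARE models the translation is indeed linear, since these are conjunctions of formulas of bounded size. It is also linear in general if the updates may share subformulas, as they do in circuits or through the derived predicates of [6]. In the measure of [1], however, nested operators make it quadratic (Example 1).

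Whether another translation does better is a harder question. An automaton may use any encoding of its state. It also has a limited form of sharing, because a stored value can be read many times, although only from the next instant on. The verdict, meanwhile, is due at the current instant.

*In this paper we determine the cost of this restriction up to a factor $(\log n)^{o(1)}$, and show that it is not constant.* Boolean formulas are trees over $\land,\lor,\neg$ throughout, and several letters may hold at one instant. We make three contributions.

First, we prove that no linear translation exists. A chain of $n$ *since* operators requires size $\Omega(n\log\log n/\log\log\log n)$, whatever the number and meaning of the state variables. The closest earlier bounds we know are Krichevskii's $\Omega(n\log n)$ bound for a single formula computing $\bigvee_{i<j}x_ix_j$ [7], and the bounds for bounded-depth prefix circuits [8,9]. Neither applies directly, since a symbolic DFA has both sharing and unbounded depth. Our proof uses Khrapchenko's inequality [10], a choice of scale as in [9], and the passage to a spread subfamily used for sunflowers [11]. It then eliminates variable occurrences one at a time, in the spirit of Hodes and Specker [12].

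Second, we give a translation of size $n\cdot2^{O(\sqrt{\log\log n})}$, which is $o(n\log^\varepsilon n)$ for every $\varepsilon>0$. The automaton recognizes exactly the language of the formula, with no delay. The construction combines tree decomposition [13], previously applied to temporal path checking in [14], with the speculative evaluation of conditional-sum adders [15].

Third, we prove that this growth rate is optimal in the absence of negation. Both our translation and that of [1] send negation-free formulas to negation-free automata. Every translation with this property has worst-case size $n\cdot2^{\Omega(\sqrt{\log\log n})}$. The proof uses the path arguments of Karchmer and Wigderson [16].

Section 2 fixes the definitions. Sections 3, 4 and 5 prove the three results in this order, and Section 6 lists what remains open.

## 2 Background

### 2.1 Pure-past formulas

Pure-past formulas over a set $\Sigma$ of letters are built from literals with $\land$, $\lor$, and the operators $\mathsf Y$ (yesterday), $\mathsf Z$ (weak yesterday), $\mathsf S$ (since) and $\mathsf T$ (triggers). The size $|\phi|$ is the number of nodes of the syntax tree.

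Formulas are evaluated at the instants $0,1,\dots$ of a trace in $(2^\Sigma)^+$. Both $\mathsf Y\phi$ and $\mathsf Z\phi$ take the previous value of $\phi$. At instant $0$ they are false and true, respectively. The binary operators satisfy
$$\phi_1\mathsf S\phi_2\equiv\phi_2\lor(\phi_1\land\mathsf Y(\phi_1\mathsf S\phi_2)),\qquad
\phi_1\mathsf T\phi_2\equiv\phi_2\land(\phi_1\lor\mathsf Z(\phi_1\mathsf T\phi_2)).\tag{1}$$
A trace belongs to the language of $\phi$ if $\phi$ holds at its last instant.

### 2.2 Symbolic automata

A *Boolean formula* is a binary tree of $\land$ and $\lor$ gates with literals or constants at the leaves. Its size is its number of leaves. Negations at inner nodes can be pushed down without changing the size.

**Definition 1 (Symbolic DFA).** A symbolic DFA consists of a set $X$ of state variables, an initial assignment to $X$, an *update formula* $\beta_x(X,\Sigma)$ for each $x\in X$, and a *final formula* $F(X,\Sigma)$. The value of $x$ at instant $t+1$ is the value of $\beta_x$ at instant $t$. A trace is accepted if $F$ holds at its last instant. The *size* of the automaton is the total size of $F$ and the $\beta_x$. The automaton is *monotone* if these formulas contain no negation.

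This is the model of [1], and our size agrees with the symbol count used there up to a constant factor.

The *standard construction* [1,4] expands formulas by (1). It has a state variable for each formula $\mathsf Y\chi$ or $\mathsf Z\chi$ that arises, and updates that variable with the expansion of $\chi$.

**Example 1.** Let
$$\psi_0=p_0,\qquad \psi_j=q_j\ \mathsf S\ \bigl(p_j\lor(r_j\land\psi_{j-1})\bigr).$$
Then $|\psi_n|=O(n)$. The expansion of $\psi_j$ has $4j+1$ leaves, so the standard automaton for $\psi_n$ has size $\Theta(n^2)$.

Consider the traces of length two in which $p_0$ is always false, and in which every $p_j$ is false and every $r_j$ is true at instant $1$. At instant $0$, regardless of the letters $q_j$, the formula $\psi_j$ has the value
$$P_j=p_j\lor(r_j\land P_{j-1}),\qquad P_0=0.$$
At instant $1$ it has the value $\psi_{j-1}\lor(q_j\land P_j)$. So the trace satisfies $\psi_n$ exactly when
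$$\bigvee_{j=1}^n(q_j\land P_j)\tag{2}$$
holds, where $p,r$ are read at instant $0$ and $q$ at instant $1$.

**Registers.** On traces of length two, each state variable at instant $1$ is a function of the letters at instant $0$. We call this function a *register*. It is computed by $\beta_x$ with constants substituted, and its size is that of $\beta_x$. The verdict is $F$ applied to the registers and to the letters at instant $1$.

### 2.3 Boolean formulas

The value $1$ is *controlling* for $\lor$, and $0$ is controlling for $\land$. The other value is *neutral*. If a node is true on an input $a$ and false on an input $b$, then so are all nodes of some path from it down to a leaf.

The *trunk* of a set $\Lambda$ of leaves consists of $\Lambda$ and all its ancestors. A *fork* is a gate with both children in the trunk. There are at most $|\Lambda|$ forks. Every other trunk gate has one *side child* outside the trunk, and the subtrees of distinct side children are disjoint.

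We sometimes allow *opaque* leaves, which compute arbitrary functions. We need the following form of Khrapchenko's inequality [10].

**Lemma 1.** *Let $\Phi$ be a formula on $\{0,1\}^N$, possibly with opaque leaves. Let $V$ be a set of variables that label at most $L$ literal leaves in total. For independent uniform $c\in\{0,1\}^N$ and $i\in V$, the probability that flipping $c_i$ changes $\Phi$ but no opaque leaf is at most $\sqrt L/|V|$.*

*Proof.* Send each pair $(a,b)\in\Phi^{-1}(1)\times\Phi^{-1}(0)$ from the root to a leaf. At an $\lor$ gate take the first child true on $a$, and at an $\land$ gate the first child false on $b$. The pairs reaching a leaf $\lambda$ form a rectangle $A_\lambda\times B_\lambda$, and these rectangles are disjoint.

A pair that differs only in $i\in V$ and agrees on all opaque leaves reaches a literal of $i$. Such pairs form a matching in $A_\lambda\times B_\lambda$, so at most $\sqrt{|A_\lambda||B_\lambda|}$ of them reach $\lambda$. By Cauchy–Schwarz there are at most $\sqrt L\,2^{N-1}$ in all. Each comes from two choices of $(c,i)$. ∎

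**Lemma 2.** *Let $R$ be a monotone Boolean function on the subsets of a finite set $U$, and let $0<\varepsilon\le1$. Choose $\delta$ uniformly in $[0,\varepsilon]$, and put each element of $U$ in $S$ independently with probability $\delta$. If $i$ is independent and uniform in $V\subseteq U$, then*
$$\Pr[R(S)\ne R(S\cup\{i\})]\le\frac1{\varepsilon|V|}.$$

*Proof.* The Margulis–Russo formula [17] states that
$$\frac{d}{d\delta}\Pr\nolimits_\delta[R(S)=1]=\sum_{i\in U}\Pr\nolimits_\delta[R(S\setminus\{i\})\ne R(S\cup\{i\})].$$
The integral of the left side over $[0,\varepsilon]$ is at most $1$. Divide by $\varepsilon|V|$. ∎

## 3 A Superlinear Lower Bound for Symbolic DFAs

In this section we show that no choice of state encoding gives linear size for Example 1.

**Theorem 1.** *Every symbolic DFA over $\land,\lor,\neg$ that agrees with $\psi_n$ on all traces of length two has size $\Omega(n\log\log n/\log\log\log n)$.*

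Fix such an automaton, of size at most $Kn$ for a positive integer $K$. Put
$$k=8K,\qquad d=k+2,\qquad L_0=4^k,\qquad L_{t+1}=(kL_t)^{20k^2d}.$$
We prove that $n<L_k$. Since $\log_2L_k\le2k(50k^3)^k$, this gives $\log\log n=O(k\log k)$, and the theorem follows. Assume from now on that $n\ge L_k$.

The plan is to find $d$ letters $p_i$ whose values the automaton must report when queried by suitable letters $q_j$. Fixing one of these $p_i$ will make one occurrence of each later query letter irrelevant. After $k$ steps no occurrence is left.

### 3.1 From the automaton to one formula

Use the traces of Example 1, with all $q_j$ false at instant $0$. Then $F$, applied to the registers and to $q$, computes (2).

Choose $t<k$ such that the registers with size in $(L_t,L_{t+1}]$ have at most $Kn/k=n/8$ leaves altogether. Set
$$w=kL_t\ge4^k,\qquad m=w^{5k^2d},$$
so that $m^4=L_{t+1}\le n$. Call a register *large* if its size exceeds $m^4$. Obtain $\Phi$ from $F$ by writing out all other registers and keeping the large ones as opaque leaves.

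Call a position $j\in\{1,\dots,n\}$ *light* if $q_j$ labels at most $k$ leaves of $\Phi$ and $p_j$ labels at most $w$ literal leaves. A position can fail to be light in three ways.

- The letter $q_j$ labels more than $k$ leaves. This holds for at most $n/8$ positions.
- The letter $p_j$ occurs in a register with size in $(L_t,L_{t+1}]$. This holds for at most $n/8$ positions.
- The letter $p_j$ receives more than $w$ leaves from registers of size at most $L_t$. These contribute at most $KnL_t$ leaves to $\Phi$, so this holds for at most $n/8$ positions.

Hence at least $n/2$ positions are light. By adding disjuncts $0\land q_j$ and $0\land p_j$, we make the two counts exactly $k$ and $w$ for every light $j$. We number the leaves of each such $q_j$ from $1$ to $k$.

### 3.2 Sources and queries

Fix a light position $i$ and consider the trunk of the literal leaves of $p_i$. For a light position $j$, its *$a$-th anchor* is the lowest trunk ancestor of the $a$-th leaf of $q_j$.

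Given a set $Z$ of at most $k$ trunk gates, the *joints* are the leaves of the trunk, its forks, and the gates of $Z$. There are at most $3w$ joints. The *segment above* a joint $v$ consists of the consecutive non-joint ancestors of $v$, starting at its parent. It may be empty. The joints and segments partition the trunk.

The *type* of $j$ records:

- for each $a$, the joint or segment containing the $a$-th anchor, and the connective of that anchor;
- for each $a,b$, whether the $a$-th anchor is a proper ancestor of the $b$-th.

There are at most $(12w)^k2^{k^2}\le w^{2k}$ types.

**Lemma 3.** *For every light $i$ and every nonempty set $J$ of light positions, there are a set $Z$ as above and a subset $J'\subseteq J$ such that:*

1. *$|J'|\ge|J|/w^{4k^2}$;*
2. *all members of $J'$ have the same type;*
3. *each gate outside $Z$ is an anchor of fewer than $|J'|/w^k$ members of $J'$.*

*Proof.* Let $J_Z$ consist of the members of $J$ whose anchors include all of $Z$. Choose $Z$ maximal under inclusion subject to $|J_Z|\ge|J|w^{-3k|Z|}$, a condition that the empty set satisfies. Since $J_Z\neq\emptyset$, we have $|Z|\le k$. By maximality, each other gate is an anchor of fewer than $|J_Z|w^{-3k}$ members of $J_Z$.

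Let $J'$ be a largest type class in $J_Z$. Then $|J'|\ge|J_Z|w^{-2k}$, which gives all three claims. ∎

We now build a hierarchy of *groups* of positions. Cut the increasing list of light positions into consecutive groups of size $m$, discarding any remainder. These groups have depth $1$, and there are at least $n/(4m)$ of them.

A group $J$ of depth $s\le d$ is processed as follows.

- Its *source* is $i=\min J$.
- Apply Lemma 3 to $i$ and $J\setminus\{i\}$, obtaining $Z$ and $J'$.
- Its *queries* are the first $\lceil|J'|/2\rceil$ members of $J'$.
- If $s<d$, cut the rest of $J'$ as evenly as possible into $w^7$ consecutive *subgroups*, of depth $s+1$.

Each subgroup has at least $|J|/(8w^{4k^2+7})\ge|J|/w^{5k^2}$ members. So a group of depth $s$ has at least $w^{5k^2(d+1-s)}$ members, and the construction is well defined.

Set $r_i=0$ at all sources. Set $r_i=1$ and $p_i=0$ at all other positions. The values $p_i$ at the sources remain free, and we call them the *source bits*. The last source before a query is the source of its own group. Hence, by (2),
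$$\text{if $j$ is a query of $J$ and $q_j$ is the only true $q$-letter, then $\Phi$ equals the source bit of $J$.}\tag{3}$$

### 3.3 A stable branch

Each joint $v$ in the trunk of a group's source gives two *tests* of that group. Both are evaluated with $q=0$.

- The first is the subformula at $v$.
- The second says that all side children of the segment above $v$ are neutral. It is a conjunction of side children and negated side children.

A group has at most $6w$ tests, and each test uses each leaf of $\Phi$ at most once.

A *branch* is a sequence $J_1,\dots,J_d$ of groups in which $J_{s+1}$ is a subgroup of $J_s$. We write $c_s$ for the source bit of $J_s$.

**Lemma 4.** *There are a branch and values for all other source bits such that, as functions of $c_1,\dots,c_d$:*

1. *all opaque leaves are constant;*
2. *no test of $J_s$ depends on any $c_t$ with $t>s$.*

*Proof.* Choose the branch and all source bits uniformly and independently. For each of the $2^d$ sets of depths, flipping the branch bits at those depths gives an assignment that is again uniform and independent of the branch. We take a union bound over these $2^d$ assignments.

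The source of $J_t$ is uniform in a set of at least $n/(4m)$ positions. The square roots of the sizes of the large registers sum to at most $Kn/m^2$. By Lemma 1, applied to each large register, the first claim fails with probability at most
$$d\,2^d\cdot\frac{Kn}{m^2}\cdot\frac{4m}{n}<\frac12.$$

Given $J_s$ and $t>s$, the source of $J_t$ is uniform in a set $V$ of at least $w^7$ light positions. Their $p$-letters label at most $w|V|$ literal leaves of any test. By Lemma 1, flipping $c_t$ changes a given test but no opaque leaf with probability at most $\sqrt{w/|V|}\le w^{-3}$. So the probability that the first claim holds and the second fails is at most $d^2\,2^d\cdot6w\cdot w^{-3}<1/2$. ∎

### 3.4 Eliminating occurrences

Fix the branch and the values given by Lemma 4. For $A\subseteq\{1,\dots,k\}$, let $\Phi(c,j,A)$ be the value of $\Phi$ under the following evaluation. The leaves of $q_j$ with index in $A$, called *active*, are evaluated with $q_j=1$. All other $q$-leaves are evaluated with their letter set to $0$.

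**Lemma 5.** *For each $s\in\{1,\dots,k+1\}$ there are values of $c_1,\dots,c_{s-1}$ and a set $A$ of $k+1-s$ indices such that*
$$\Phi(c,j,A)=c_t$$
*for all $t\ge s$, all queries $j$ of $J_t$, and all values of $c_s,\dots,c_d$.*

*Proof.* The case $s=1$ is (3). Suppose the claim holds for some $s\le k$, and use the trunk, joints and types belonging to $J_s$. For the moment set $c_{s+1}=\dots=c_d=0$.

*Choosing a query.* Call a segment gate *blocking* if its side child is controlling when $q=0$. This does not depend on $c_s$. Let $B$ collect the blocking gates of those segments that have at most $k$ of them. Then $|B|\le3wk<w^k/2$. By Lemma 3(3), some query $j$ of $J_s$ has no anchor in $B$.

The value $\Phi(c,j,A)$ changes with $c_s$. Choose a path $\pi$ from the root to a leaf on which every value changes with $c_s$. Opaque leaves are constant, so $\pi$ lies in the trunk.

On a segment of $\pi$, every side child is neutral in this evaluation. Each blocking gate of that segment must therefore be an anchor of $j$. There are then at most $k$ such gates, so they lie in $B$, and hence there are none. With Lemma 4(2), this gives the following for all values of $c_s,\dots,c_d$.

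> $(*)$ Let $v$ be a joint on $\pi$. When $q=0$, all gates of the segment above $v$ have the value of $v$, and this value does not depend on $c_{s+1},\dots,c_d$.

*Choosing $c_s$.* Let $g$ be the lowest gate of $\pi$ with an active leaf below it, and let $a\in A$ be the index of such a leaf. Let $u$ be the child of $g$ on $\pi$. Then $u$ is a joint $v$ of $\pi$ or lies in the segment above such a joint $v$.

There is no active leaf below $u$, so its value at $q=0$ changes with $c_s$. By $(*)$, we can fix $c_s$ so that the value of $v$ at $q=0$ is controlling for $g$, whatever the later bits are.

*Passing to later queries.* Let $j'$ be a query of $J_t$ with $t>s$. It has the same type as $j$. We find a gate $g'$ and a child $u'$ of $g'$ such that:

- $g'$ has the connective of $g$ and lies above the $a$-th leaf of $q_{j'}$;
- $u'$ is $v$ or lies in the segment above $v$;
- no active leaf of $q_{j'}$ lies below $u'$.

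If $g$ is a joint, take $g'=g$ and $u'=u$. The parts of the trunk in the subtrees of $g$ and of $u$ are unions of whole joints and segments. The type therefore determines which indices occur below each of them.

Otherwise $g$ lies in the segment above $v$ and is the $a$-th anchor of $j$. Let $g'$ be the $a$-th anchor of $j'$, and let $u'$ be its trunk child. The first two properties follow from equality of types. If an active leaf with index $b$ were below $u'$, the $a$-th anchor of $j'$ would be a proper ancestor of its $b$-th anchor. The same would hold for $j$, contrary to the choice of $g$.

In both cases $u'$ takes its value at $q=0$, which by $(*)$ is controlling for $g'$. Deactivating the $a$-th leaf of $q_{j'}$ thus changes neither $g'$ nor the root. The claim holds for $s+1$ with $A\setminus\{a\}$. ∎

*Proof of Theorem 1.* For $s=k+1$, Lemma 5 has $A=\emptyset$, so $\Phi(c,j,A)$ does not depend on $j$. Yet it equals both $c_{k+1}$ and $c_{k+2}$ for all values of these two bits. This contradiction shows that $n<L_k$. ∎

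## 4 Near-Linear Symbolic DFAs for Pure-Past Formulas

In this section we remove almost all of the quadratic cost of the standard construction.

**Theorem 2.** *Every pure-past formula $\phi$ of size $n$ has an equivalent symbolic DFA of size $n\cdot2^{O(\sqrt{\log\log n})}$, computable in polynomial time. If $\phi$ is negation-free, the automaton is monotone.*

We cut the syntax tree into pieces and build automata for larger pieces from those for smaller ones. A piece learns the value of the subformula beneath it only after a delay. Until then, it keeps its state for every value that subformula might have had.

### 4.1 Pieces and modules

A *piece* of a binary tree is a connected set of nodes. Its *holes* are the nodes outside it whose parent is inside. A piece is *thin* if it has at most one hole. The following decomposition is standard.

**Lemma 6.** *A thin piece with $N\ge b\ge1$ nodes can be partitioned into $O(N/b)$ pieces of at most $b$ nodes, each of which is thin or a single node.*

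*Proof.* Repeatedly mark a lowest node whose remaining subtree in the piece has more than $b$ nodes, and set that subtree aside. This makes at most $N/b$ marks. Mark also the parent of the hole, if any, and close the marks under lowest common ancestors. There are still $O(N/b)$ marks.

Take as pieces the marked nodes and the connected components of the unmarked nodes. There are $O(N/b)$ components, each with at most $b$ nodes. All holes of a component are marked, so a component with two holes would contain their marked lowest common ancestor. ∎

Let $P$ be a thin piece of the syntax tree of $\phi$. Putting a fresh letter $z$ at its hole, if it has one, gives a formula. A *module* for $P$ is a symbolic DFA for that formula in which only letters negated in $\phi$ occur negated. It is an *$(f,g)$-module* if its final formula has size at most $f|P|$ and its updates have total size at most $g|P|$.

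### 4.2 Combining modules

**Lemma 7.** *There is a constant $C$ such that the following holds for all integers $b,c\ge2$ and all $f,g\ge1$. If every thin piece with at most $b$ nodes has an $(f,g)$-module, then every thin piece with at most $b^c$ nodes has an $(f',g')$-module, where*
$$f'=C(f+c),\qquad g'=C\bigl(g+c(f+c)\bigr).$$

*Proof.* Let $Q$ be a thin piece with $N$ nodes, where $b<N\le b^c$. Partition it by Lemma 6 into $O(N/b)$ pieces, called *cells*. Contracting the cells gives a thin piece of a binary tree again.

*Regions.* Apply Lemma 6 recursively to the tree of cells, with bounds $b^{c-1},\dots,b,1$, leaving whole any part that is already small enough. This gives $c+1$ nested partitions, the first being $\{Q\}$. Call their members *regions*. Each region splits into $O(b)$ regions of the next partition, and each is thin or a single binary node.

For any cell $P$, the subtree of cells rooted at $P$ is a disjoint union of $O(cb)$ regions. Indeed, a region that does not contain $P$ lies entirely inside or entirely outside that subtree. So only one region needs to be split at each stage.

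For each cell $P$ we shall define a *transfer formula* $G_P$. It uses letters, state variables, and exactly one positive occurrence of a placeholder for each hole. When the placeholders receive the current values of the holes, it gives the current value of the root of $P$. Plugging these formulas together gives a transfer formula $G_D$ for each region $D$, of size at most the sum over its cells.

*Previous values.* For each region $D$ and each assignment $\alpha$ to its holes, introduce a state variable $m_{D,\alpha}$ with update $G_D[\alpha]$. These variables express the transfer function of $D$ at the previous instant by a formula of constant size that reads each placeholder once.

- With no hole, the formula is the single variable of $D$.
- With one hole $z$, it is $m_{D,0}\lor(m_{D,1}\land z)$.
- With two holes $z_1,z_2$, the region is a node $\land$, $\lor$, $\mathsf S$ or $\mathsf T$. The formula is respectively $z_1\land z_2$, $z_1\lor z_2$, $z_2\lor(z_1\land m_{D,10})$ or $z_2\land(z_1\lor m_{D,01})$.

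One more state variable stores the previous value of the hole of $Q$, if there is one. Composing $O(cb)$ of these formulas gives, for each cell $P$, a formula $H_P$ of size $O(cb)$ over state variables. At each instant $t\ge1$ it equals the value of the root of $P$ at $t-1$, provided the transfer formulas were correct at $t-1$. The initial values of the variables just introduced are arbitrary.

*Cells with no hole.* Include a module for the cell, and let $G_P$ be its final formula.

*Cells with two holes.* For $\land$ and $\lor$, the transfer formula is the gate itself. For $\mathsf S$ and $\mathsf T$, it is respectively
$$z_2\lor(z_1\land\mathit{later}\land H_P)\qquad\text{and}\qquad z_2\land(z_1\lor\mathit{first}\lor H_P).$$
Here $\mathit{later}$ starts at $0$ and has update $1$, while $\mathit{first}$ starts at $1$ and has update $0$.

*Cells with one hole.* Take an $(f,g)$-module for $P$, with variables $X$, updates $\beta_x$ and final formula $F$. Let $H$ be the formula for the previous value of the hole. Introduce a variable $e$ with update $H$. For each $x\in X$, introduce four copies $x^{ij}$, with $i,j\in\{0,1\}$, all initialized like $x$. Abbreviate
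$$x^{*j}=x^{0j}\lor(e\land x^{1j}).$$
Give $x^{ij}$ the update $\beta_x[X:=X^{*i},\,z:=j]$, and define
$$F^j=F[X^{*0},z:=j]\lor\bigl(H\land F[X^{*1},z:=j]\bigr),\qquad G_P=F^0\lor(F^1\land z).$$

The invariant is that, at instant $t$, the copy $x^{ij}$ has the value $x$ would have if the hole had taken the values $i$ and $j$ at instants $t-2$ and $t-1$. All other inputs keep their true values, and negative instants are ignored.

The module is monotone in $X$ and $z$, so $x^{0j}\le x^{1j}$. For $t\ge2$, the variable $e$ holds the true value of the hole at $t-2$. For $t<2$, the two copies agree. Hence $x^{*j}$ is the value of $x$ with only the hole value at $t-1$ replaced by $j$, and the updates preserve the invariant.

In the same way, $H$ selects the correct copy of $F$ for $t\ge1$, and the two copies agree at $t=0$. So $F^j$ is the value of the root of $P$ when the current hole value is $j$. Since $F^0\le F^1$, the formula $G_P$ is correct.

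*Correctness and size.* The correctness of the transfer formulas at an instant relies only on their correctness at earlier instants. It therefore holds at all instants by induction. Take $G_Q$ as the final formula. No new negations have been introduced.

Each $G_P$ has size at most $12f|P|+O(cb)$. There are $O(N/b)$ cells, so these sizes sum to $O((f+c)N)$, which bounds $G_Q$. The updates within a cell have size at most $12g|P|+O(cb)$, for a total of $O((g+c)N)$. Each cell lies in $c+1$ regions, so the updates of the $m_{D,\alpha}$ have total size $O(c(f+c)N)$. ∎

*Proof of Theorem 2.* The standard construction gives modules of constant size for thin pieces with at most two nodes. Apply Lemma 7 repeatedly with a fixed $c$. After $\ell\ge1$ rounds, every thin piece with at most $2^{c^\ell}$ nodes has a $(2^{O(\ell)}c,\ 2^{O(\ell)}c^2)$-module.

For $n\ge4$, take $\ell=\lceil\sqrt{\log_2\log_2n}\,\rceil$ and $c=2^\ell$. Then $2^{c^\ell}\ge n$, so the whole syntax tree has a module of size $n\cdot2^{O(\ell)}$. The recursion consists of tree partitions and substitutions, and runs in polynomial time. ∎

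## 5 A Matching Lower Bound for Monotone Symbolic DFAs

The construction of Section 4 loses a constant factor in each of about $\sqrt{\log\log n}$ rounds. In this section we show that monotone automata cannot avoid a loss of this order. We nest Example 1 inside itself, so that every level doubles the number of occurrences needed in the final formula.

### 5.1 The formulas

Fix $h\ge1$ and put
$$M=2^{20h},\qquad n_0=1,\qquad w_\ell=Mn_{\ell-1},\qquad n_\ell=w_\ell^{8(M+1)}\quad(1\le\ell\le h).$$
These numbers are powers of two, and $\log\log n_h=O(h^2)$. Let $n$ be a multiple of $n_h$. The *$\ell$-blocks* are the consecutive intervals of length $n_\ell$ that partition $\{1,\dots,n\}$.

We use a letter $p_0$, letters $q_j$ and $p^1_j,\dots,p^h_j$ for each position $j$, and a letter $r_B$ for each block $B$. For a $0$-block, set $\theta_{\{j\}}=q_j$. For an $\ell$-block $B$ consisting of the $(\ell-1)$-blocks $B_1,\dots,B_s$ in order, obtain $\theta_B$ from $\psi_s$ by substituting
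$$q_a:=\theta_{B_a},\qquad p_a:=\bigvee_{i\in B_a}p^\ell_i,\qquad r_a:=r_{B_a}\qquad(1\le a\le s).$$
Let $\theta$ be the disjunction of $\theta_B$ over all $h$-blocks. It is negation-free and has size $O(hn)$.

**Theorem 3.** *Every monotone symbolic DFA that agrees with $\theta$ on all traces of length two has size greater than $2^{h-1}n$.*

Suppose that such an automaton has size at most $Kn$, where $K=2^{h-1}$. For each $\ell$, choose $W_\ell\in\{w_\ell^8,w_\ell^{16},\dots,w_\ell^{8M}\}$ so that the registers with size in $(W_\ell,W_\ell w_\ell^8]$ have at most $Kn/M$ leaves altogether. Call these registers *$\ell$-medium*, the smaller ones *$\ell$-small*, and the larger ones *$\ell$-large*. Note that $n_{\ell-1}<W_\ell$ and $W_\ell w_\ell^8\le n_\ell$. In particular, $W_\ell$ increases with $\ell$.

Divide each $\ell$-block into consecutive *$\ell$-chunks* of length $W_\ell w_\ell^4$. We use traces as in Example 1, with all $q_j$ false at instant $0$. For an $(\ell-1)$-block $B$, we make $r_B$ false at instant $0$ exactly when $B$ begins an $\ell$-chunk.

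An *input* is now a set of letters $p^\ell_i$, true at instant $0$, and $q_j$, true at instant $1$. Say that $p^\ell_i$ *supports* $j$ if $i$ and $j$ lie in the same $\ell$-chunk and the $(\ell-1)$-block of $i$ is not later than that of $j$. Applying (2) at each level gives:
$$\text{$F$ accepts an input iff it contains some $q_j$ and, at every level, a letter supporting $j$.}\tag{4}$$

### 5.2 Choosing the inputs

For a letter $p=p^\ell_i$, let $\Lambda(p)$ be the set of leaves of $F$ labelled by $\ell$-small registers in which $p$ occurs. For an $(\ell-1)$-block $B$, put
$$\mathrm{full}(B)=\{q_i,p^1_i,\dots,p^{\ell-1}_i:\ i\in B\}.$$

Given an input $u$ and a letter $p$ of level $\ell$, we mark some $(\ell-1)$-blocks as follows.

- An $\land$ gate of $F$ is *closed* if both its children are false on $u$.
- The *candidates* are the forks of the trunk of $\Lambda(p)$, together with the $hw_\ell$ lowest closed proper ancestors of each fork and each leaf of that trunk (all of them, if there are fewer).
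- Each child of a candidate *marks* the first $(\ell-1)$-block $B$ in the $\ell$-chunk of $p$, if any, such that this child is true on $u\cup\mathrm{full}(B)$.

The marks depend only on $(u,p)$. There are at most $4|\Lambda(p)|(hw_\ell+1)\le|\Lambda(p)|\,w_\ell^2$ of them.

Now choose a position $j$ uniformly. Independently for each $\ell$, choose a *near source* uniformly in the $(\ell-1)$-block of $j$, and a *far source* uniformly in the $\ell$-chunk of $j$. We identify a source $i$ of level $\ell$ with the letter $p^\ell_i$. Taken alone, each source is uniform in $\{1,\dots,n\}$.

Independently of these choices, draw a *background* $S$. Its letters of level $\ell$ are drawn as in Lemma 2, with $\varepsilon_\ell=1/(W_\ell w_\ell^5)$, independently for each level.

A vector $\sigma\in\{\mathrm{near},\mathrm{far}\}^h$ selects one source at each level. Let $u^\ell_\sigma$ consist of $S$ and the selected sources of levels greater than $\ell$.

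**Lemma 8.** *With positive probability, the following hold for all $\ell\in\{1,\dots,h\}$ and all $\sigma$.*

- **(a)** *The letter $q_j$ labels fewer than $2^h$ leaves of $F$, and every far source is at most $j$.*
- **(b)** *Each source $p$ of level $\ell$ occurs in at most $M$ registers, occurs in no $\ell$-medium register, and has $|\Lambda(p)|\le MW_\ell$.*
- **(c)** *The background has no letter of level $\ell$ in the $\ell$-chunk of $j$.*
- **(d)** *Every $\ell$-large register has the same value on $u^\ell_\sigma$ and $u^{\ell-1}_\sigma$.*
- **(e)** *The $(\ell-1)$-block of $j$ is not marked for $u^\ell_\sigma$ and the far source of level $\ell$.*

*Proof.* (a) At least half of the positions satisfy the first condition. Let $\rho_\ell$ be the rank of $j$ in its $\ell$-chunk divided by the chunk length. The inequality $D!\ge(D/e)^D$ gives $\mathbb E[-\ln\rho_\ell]\le1$. By Markov's inequality, $\prod_\ell\rho_\ell\ge e^{-4h}$ with probability at least $3/4$. Given $j$, this product is the probability that all far sources are at most $j$. So (a) holds with probability at least $e^{-4h}/4$.

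(b) The registers have at most $Kn$ leaves, the $\ell$-medium ones have at most $Kn/M$, and $\sum_i|\Lambda(p^\ell_i)|\le KnW_\ell$. Each of the three conditions therefore fails for a given source with probability at most $K/M$. The total is at most $6hK/M$.

(c) At level $\ell$, the failure probability is at most $\varepsilon_\ell W_\ell w_\ell^4\le1/M$.

(d) Fix $\ell$ and $\sigma$, and let $p$ be the selected source of level $\ell$. A register $R$ containing no selected source of a higher level violates (d) only if $R(S)\ne R(S\cup\{p\})$. There are at most $Kn/(W_\ell w_\ell^8)$ registers that are $\ell$-large. By Lemma 2, this case has probability at most
$$\frac{Kn}{W_\ell w_\ell^8}\cdot\frac1{\varepsilon_\ell n}=\frac K{w_\ell^3}\le\frac KM.$$

For the remaining registers, condition on the $\ell$-block of $j$ and on the higher sources. Then $p$ is uniform in that block. If these sources satisfy (b), at most $hM$ registers contain a selected one. By Lemma 2, the probability that one of them changes is at most $hM/(\varepsilon_\ell n_\ell)\le hM/w_\ell^3\le1/M$.

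(e) Fix $\ell$ and $\sigma$. Condition on $S$, on the higher sources, and on the far source $p$ of level $\ell$. The marks are then determined. These sources depend on $j$ only through its $\ell$-chunk, so $j$ is still uniform in the chunk of $p$. If $p$ satisfies (b), the block of $j$ is marked with probability at most
$$\frac{MW_\ell w_\ell^2\cdot n_{\ell-1}}{W_\ell w_\ell^4}=\frac1{w_\ell}\le\frac1M.$$

Altogether, one of (b)–(e) fails with probability at most $10h2^hK/M=5h2^{-18h}$. This is less than $e^{-4h}/4$. ∎

### 5.3 Distinct choices need distinct leaves

*Proof of Theorem 3.* Fix an outcome as in Lemma 8. We assign a leaf of $q_j$ to each $\sigma$, and show that the assignment is injective.

*Assigning the leaves.* Let $a_\sigma=u^0_\sigma\cup\{q_j\}$. It is accepted, by (a) and (4).

Let $b_\sigma$ consist of $u^0_\sigma$ and the following sets. For each level $\ell$ with $\sigma_\ell=\mathrm{near}$, include $\mathrm{full}(B)$ for every $(\ell-1)$-block $B$ that precedes the block of $j$ within its $\ell$-chunk.

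The input $b_\sigma$ is rejected. To see this, consider a letter $q_i$ added for level $\ell$. By (c), the background has no letter of level $\ell$ in the $\ell$-chunk of $j$. The blocks filled for higher levels lie outside that chunk, and those filled for levels up to $\ell$ add no letter of level $\ell$. So the only such letter in the chunk is the near source, which comes too late to support $i$.

Choose a path from the root of $F$ to a leaf $\lambda_\sigma$ whose nodes are true on $a_\sigma$ and false on $b_\sigma$. Registers are monotone and $a_\sigma\setminus b_\sigma=\{q_j\}$, so $\lambda_\sigma$ is labelled $q_j$.

*Injectivity.* Suppose $\lambda_\sigma=\lambda_\tau$ with $\sigma\ne\tau$. Let $\ell$ be the highest level where they differ, say $\sigma_\ell=\mathrm{near}$ and $\tau_\ell=\mathrm{far}$. Write $u=u^\ell_\sigma=u^\ell_\tau$, let $p$ be the far source of level $\ell$, and put $a^-=a_\tau\setminus\{p\}$. By (c) and (4), we have $u\subseteq a^-$, and $a^-$ is rejected.

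Let $g$ be the lowest ancestor of $\lambda_\tau$ that is false on $a^-$, and let $g'$ be its child towards $\lambda_\tau$. Then $g'$ is true on $a^-$, so $g$ is an $\land$ gate whose other child is false on $a^-$. Since $\lambda_\sigma=\lambda_\tau$, the node $g'$ is false on $b_\sigma$. Both $a^-$ and $b_\sigma$ contain $u$, so $g$ is closed.

Let $B$ be the $(\ell-1)$-block of $j$. We have $a^-\subseteq u\cup\mathrm{full}(B)$, while $u\cup\mathrm{full}(B')\subseteq b_\sigma$ for each earlier block $B'$ of the chunk. Hence $B$ is the first block for which $g'$ is true on $u\cup\mathrm{full}(B)$. We show that $g$ is a candidate for $(u,p)$, which contradicts (e).

Pass from $u$ to $a_\tau$ by adding the selected sources $p^{(\ell)}=p,\ p^{(\ell-1)},\dots,p^{(1)}$ in this order, and then $q_j$. By (b) and (d), adding $p^{(k)}$ changes only leaves in $\Lambda(p^{(k)})$. This has two consequences.

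1. The leaves outside $\Lambda(p)$ that differ between $u$ and $a_\tau$ number at most $2^h+\sum_{k<\ell}MW_k\le hw_\ell$.
2. Every register that differs between $u$ and $a_\tau$ is $k$-small for some $k\le\ell$, and thus $\ell$-small. So every leaf that differs between $a^-$ and $a_\tau$ belongs to $\Lambda(p)$.

Follow a path down from $g$ whose nodes are true on $a_\tau$ and false on $a^-$. By the second consequence, it ends in $\Lambda(p)$. Let $v$ be the first fork or leaf of the trunk of $\Lambda(p)$ on this path. If $v=g$, then $g$ is a candidate.

Otherwise, consider a closed gate strictly above $v$ and no higher than $g$. It is not a fork, and its side child is false on $u$ and true on $a_\tau$. That side child therefore contains a leaf counted in the first consequence. Side children are disjoint, so there are at most $hw_\ell$ such gates. As $g$ is one of them, it is again a candidate.

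The $2^h$ leaves $\lambda_\sigma$ are thus distinct, contradicting (a). ∎

**Corollary 1.** *Over negation-free pure-past formulas of size at most $N$, the worst-case size of a smallest equivalent monotone symbolic DFA is $N\cdot2^{\Theta(\sqrt{\log\log N})}$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, fix $C$ with $|\theta|\le Chn$. Given a large $N$, take the largest $h$ for which the construction has $Chn_h\le N$. Maximality gives $\log\log N=O(h^2)$. Let $n$ be the largest multiple of $n_h$ with $Chn\le N$, so that $n\ge N/(2Ch)$. By Theorem 3, the size exceeds $N2^h/(4Ch)=N\cdot2^{\Omega(\sqrt{\log\log N})}$. ∎

## 6 Conclusions

The linear-size automata that [1] obtains for DECLARE cannot be obtained for all pure-past formulas, if updates and acceptance are written as trees over $\land,\lor,\neg$. Over general traces, the optimal worst-case size lies between $\Omega(n\log\log n/\log\log\log n)$ and $n\cdot2^{O(\sqrt{\log\log n})}$. When neither the formula nor the automaton uses negation, the upper bound is tight up to the constant in the exponent.

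We do not know whether negation permits asymptotically smaller automata than Theorem 2 provides. Our lower bounds rely on controlling values, so they do not cover update or final formulas with exclusive-or or equivalence as primitive gates. They also use a growing alphabet with many letters true at once. Whether linear size is attainable over a fixed alphabet, or for arbitrary pure-past formulas over the simple traces of DECLARE, is not settled here.

## References

1. L. Geatti, M. Montali, A. Rivkin. Reactive synthesis for DECLARE via symbolic automata. arXiv preprint, December 2022.
2. L. Geatti, M. Montali, A. Rivkin. Foundations of reactive synthesis for declarative process specifications. AAAI 2024.
3. G. De Giacomo, A. Di Stasio, F. Fuggitti, S. Rubin. Pure-past linear temporal and dynamic logic on finite traces. IJCAI 2020.
4. K. Havelund, G. Roşu. Synthesizing monitors for safety properties. TACAS 2002.
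5. D. Ulus. Online monitoring of metric temporal logic using sequential networks. *Logical Methods in Computer Science* 22(1), 2026.
6. L. Bonassi, G. De Giacomo, M. Favorito, F. Fuggitti, A. E. Gerevini, E. Scala. Planning for temporally extended goals in pure-past linear temporal logic. ICAPS 2023.
7. R. E. Krichevskii. Complexity of contact circuits realizing a function of logical algebra. *Soviet Physics Doklady* 8, 1964.
8. A. K. Chandra, S. Fortune, R. Lipton. Lower bounds for constant depth circuits for prefix problems. ICALP 1983.
9. D. Dolev, C. Dwork, N. Pippenger, A. Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. STOC 1983.
10. V. M. Khrapchenko. Method of determining lower bounds for the complexity of Π-schemes. *Mathematical Notes* 10, 1971.
11. R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194, 2021.
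12. L. Hodes, E. Specker. Lengths of formulas and elimination of quantifiers I. In *Contributions to Mathematical Logic*, North-Holland, 1968.
13. R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM* 21, 1974.
14. L. Kuhtz, B. Finkbeiner. Efficient parallel path checking for linear-time temporal logic with past and bounds. *Logical Methods in Computer Science* 8(4), 2012.
15. J. Sklansky. Conditional-sum addition logic. *IRE Transactions on Electronic Computers* EC-9, 1960.
16. M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics* 3, 1990.
17. L. Russo. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 56, 1981.
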